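\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Prob}{Prob}
\allowdisplaybreaks

\title{\Large A Sharp Entropy Threshold for Regularization on Uniformly Convex Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}
Convergence rates for Tikhonov regularization on reproducing kernel Banach spaces are commonly derived from two hypotheses, a covering number bound and uniform convexity. We determine when the second can be obtained from the first by enlarging the space. Let $F$ be a compact, convex, symmetric class of continuous functions on an infinite compact metric space. If its $\epsilon$-entropy in the uniform norm is at most $\epsilon^{-1}$ times a power of $\log(1/\epsilon)$, then $F$ lies in a uniformly convex reproducing kernel Banach space with almost the same entropy exponent. The statement is false for every nondecreasing factor that is not bounded by a power of the logarithm. Above this threshold the method itself can fail. We construct a class of entropy $\epsilon^{-1-o(1)}$ that can be learned from $m$ samples with squared $L^2$ error $m^{-2/3+o(1)}$. Yet for every reproducing kernel Banach space of nontrivial type there is a distribution, with regression function in the class, for which the error of Tikhonov regularization exceeds a negative power of $\log m$ with high probability for infinitely many $m$. This holds for each loss exponent $p>1$ and for all regularization parameters at once.

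\medskip
\noindent\textbf{Keywords:} Reproducing kernel Banach space $\cdot$ Statistical learning $\cdot$ Regularization $\cdot$ Metric entropy $\cdot$ Uniform convexity

\section{Introduction}

A linear inverse problem asks for the solution $u$ of
\[Au=g,\]
where $A$ is an injective operator on a Banach space. In the statistical version, $g$ is a function on a set $X$, and all that is known about it is a sample of $m$ noisy values at random points with an unknown distribution. Tikhonov regularization estimates $u$ by minimizing the empirical loss plus a power of the norm. On Hilbert spaces the optimal rates are known \cite{BM}. On Banach spaces rates have been obtained in \cite{LSY,BBHR}, among others, and the reproducing kernel Banach spaces (RKBS) of \cite{ZXZ} provide a natural setting.

Joseph and Rajan \cite{JR} prove rates for the $p$-th power loss under an approximation condition and two structural hypotheses. The space is $q$-uniformly convex, and a class built from the image of its unit ball has entropy $O(\epsilon^{-s})$ in the uniform norm. They close by proposing an extension to non-reflexive spaces; see \cite{JR2,RBHR} for work in that direction.

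The two hypotheses differ in kind. Entropy is a property of the functions to be learned. Uniform convexity is a property of the penalty, which the user chooses. If the natural space for a problem is not uniformly convex, one may try a slightly larger space that is. For example, $\ell^1$ can be replaced by $\ell^{1+\epsilon}$, and a H\"older space by a Sobolev space. If this were always possible, the uniformly convex theory would reach every problem of polynomial entropy. This leads to the question studied here.
\begin{quote}
For which entropy bounds can every convex symmetric class be learned by regularization on a uniformly convex RKBS?
\end{quote}

We show that the threshold is $s=1$, and we locate it exactly. Let $\omega\geq1$ be nondecreasing. Every compact convex symmetric class of entropy $O(\epsilon^{-1}\omega(1/\epsilon))$ lies in a uniformly convex RKBS with bounded kernel if and only if $\omega$ is bounded by a power of the logarithm (Theorems \ref{thm1} and \ref{thm2}).

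The learning rates jump at this point. Take the squared loss and the squared $L^2$ error, and let the space be chosen with knowledge of the class but not of the distribution. For $s\leq1$, uniformly convex spaces attain $m^{-\gamma}$ for every $\gamma$ below the minimax exponent $2/(2+s)$. For $s>1$ there is a class on which they attain no positive exponent, although a norm that is not uniformly convex attains every exponent below $2/3$ (Theorem \ref{thm3} and Corollary \ref{cor}). The lower bound requires only that the space have nontrivial type. It allows unbounded kernels and an oracle choice of the regularization parameter.

The closest earlier work concerns embeddings. Sch\"olpple and Steinwart \cite{SS} ask which function spaces lie in a reproducing kernel Hilbert space (RKHS) with bounded kernel. They reduce the question to factorization through Hilbert space and answer it, up to limiting cases, for the classical smoothness scales. Lu, Lin and Du \cite{LLD} state that entropy bounds yield embeddings into RKBS of $L_p$ type. Theorem \ref{thm2} shows that uniform entropy $O(\epsilon^{-s})$ with $s>1$ is not enough for this, if the target is to be a quotient of a subspace of $L_p$ with $1<p<\infty$. Limitations of Euclidean embeddings for classification are proved in \cite{BES}.

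For $s<1$ the existence of a surrounding RKHS follows from classical facts about operator ideals \cite{Pie,Pis}. This is also the range in which the inequality of \cite{Ull} between sampling and entropy numbers gives decay. What Theorem \ref{thm1} adds is the endpoint with its logarithmic factors, and an arbitrarily small loss in the entropy exponent. Hilbert spaces cannot be expected to give the latter, since linear estimators are polynomially suboptimal on some Besov balls \cite{DJ}.

The main construction is the class in Theorems \ref{thm2} and \ref{thm3}. It consists of the rows of a fast Walsh transform whose wiring has been lifted to a graph of large girth. The idea that a sparse matrix can be simple locally and complex globally appears in communication complexity \cite{HHH}. Our example has to defeat all spaces of nontrivial type at once, so spectral estimates do not suffice. We use the fact that the Walsh transform is a strict contraction in such spaces, which is due to Bourgain \cite{Bou}, and we iterate it through a network, as Lafforgue does in \cite{Laf}.

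Section \ref{sec2} fixes the setting and Section \ref{sec3} states the results. Section \ref{sec4} contains the proofs, and Section \ref{sec5} gives two examples.

\section{Problem setting}\label{sec2}

Throughout, $X$ is an infinite compact metric space and $U_\infty$ is the closed unit ball of $C(X)$. A \emph{class} is a nonzero, compact, convex and symmetric set $F\subset U_\infty$. Its span $B_F$ is a Banach space with unit ball $F$, whose norm we write as $\|\cdot\|_F$. An inverse problem with a compact operator $A:B_0\to C(X)$ of norm one gives a class, namely the closure of the image of the unit ball of $B_0$.

Let $\mathcal P(F)$ be the set of Borel probability measures $\rho$ on $X\times[-1,1]$ whose regression function $f_\rho(x)=\int y\,d\rho(y|x)$ belongs to $F$. We write $\rho_X$ for the marginal and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$. The sample $z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from $\rho$.

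An injective operator is an isometry onto its range when the range carries the transported norm. We therefore identify the space $B_1$ on which we regularize with a space of functions on $X$. The scheme of \cite{JR} then reads
\begin{equation}\label{tik}
u_z^\lambda\in\arg\min_{u\in B_1}\Big(\E_z(u)+\frac\lambda q\|u\|_{B_1}^q\Big),\qquad \E_z(u)=\frac1m\sum_{i=1}^m|y_i-u(x_i)|^p,
\end{equation}
with $p,q>1$. Since we compare different spaces $B_1$, errors are measured in $\|\cdot\|_\rho$, which does not depend on $B_1$.

\subsection{Definitions and basic results}

\begin{dfn} Reproducing Kernel Banach Space:
An RKBS is a Banach space $B_1$ of real functions on $X$ on which every evaluation $\delta_x:u\mapsto u(x)$ is continuous. It has bounded kernel if $\sup_x\|\delta_x\|_{B_1^*}<\infty$.
\end{dfn}

\begin{dfn} Complexity:
$\N(F,\epsilon)$ is the least number of closed balls of radius $\epsilon$ in the uniform norm that cover $F$. The set $F$ has complexity $s>0$ if $\log\N(F,\epsilon)\leq c\,\epsilon^{-s}$ for some $c$ and all $\epsilon>0$. The entropy numbers of $F$ are $e_n=\inf\{\epsilon:\N(F,\epsilon)\leq2^n\}$.
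\end{dfn}

\begin{dfn} $q$-Uniform Convexity:
A Banach space is $q$-uniformly convex if, for some $c>0$, all $u,v$ in its unit ball satisfy $\|(u+v)/2\|\leq1-c\|u-v\|^q$.
\end{dfn}

\noindent By \cite{Xu} this is equivalent to the subgradient inequality used as the definition in \cite{JR}.

\begin{dfn} Type:
A Banach space has type $t\in(1,2]$ with constant $T\geq1$ if
\[\avg_{\varepsilon\in\{\pm1\}^r}\Big\|\sum_{i=1}^r\varepsilon_iv_i\Big\|^t\leq T^t\sum_{i=1}^r\|v_i\|^t\]
for all $r$ and all vectors $v_i$. It has nontrivial type if this holds for some $t>1$ and some $T$.
\end{dfn}

\noindent Every uniformly convex space has nontrivial type. Nontrivial type passes to subspaces, quotients and duals \cite[Chapters 11 and 13]{DJT}.

\begin{dfn} Regularization Path:
$\Pi_z$ is the set of all $u\in B_1$ such that $\E_z(u)\leq\E_z(v)$ whenever $\|v\|_{B_1}\leq\|u\|_{B_1}$.
\end{dfn}

\noindent The path contains the minimizers in \eqref{tik} for all $\lambda>0$ and $q>1$. It also contains all minimizers of $\E_z$ over balls centred at zero, and all interpolants of the data.

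\subsection{Assumptions}

The embedding results use one of the following conditions.
\begin{enumerate}
\item[(E1)] For some $a\geq0$ and $c>0$, the class $F$ satisfies $\log\N(F,\epsilon)\leq c\,\epsilon^{-1}\log^a(e/\epsilon)$ for $0<\epsilon\leq1$.
\item[(E2)] The function $\omega:[1,\infty)\to[1,\infty)$ is nondecreasing, and there is no $a$ for which $\omega(t)=O(\log^at)$ as $t\to\infty$.
\end{enumerate}
A class of complexity $s\leq1$ satisfies (E1) with $a=0$. The next proposition shows that the spaces we construct meet the structural requirements of \cite{JR}. The approximation condition of that paper concerns $\rho$, and we neither use it nor claim it.

\begin{prop}
Let $B_1\subset C(X)$ be a uniformly convex RKBS whose unit ball is compact in $C(X)$. Then its kernel is bounded, the map $x\mapsto\delta_x\in B_1^*$ is uniformly continuous, and $B_1^*$ is isometric to an RKBS on $X$.
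\end{prop}
\begin{proof}
The first two claims are the Arzel\`a--Ascoli theorem. Since $B_1$ is reflexive and the evaluations separate its points, they span a dense subspace of $B_1^*$. Hence $B_1^*$ and $B_1$ are separable. Take a dense sequence $(u_i)$ in $B_1$ and distinct points $x_i\in X$. Identify $u^*\in B_1^*$ with the function that equals $\langle u_i,u^*\rangle$ at $x_i$ and vanishes elsewhere.
\end{proof}

\section{Main Results}\label{sec3}

The first theorem says that uniform convexity costs almost nothing up to the threshold.

\begin{theorem}\label{thm1}
Let the class $F$ satisfy (E1), and let $q>2a+6$. There is a $q$-uniformly convex RKBS $B_1\subset C(X)$ whose unit ball $U$ contains $F$ and is compact in $C(X)$. Whenever $F$ has complexity $s$, the ball $U$ has complexity
\[\frac{sq}{q-2a-6}.\]
\end{theorem}

\noindent The logarithmic factor in (E1) cannot be replaced by anything larger.

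\begin{theorem}\label{thm2}
Let $\omega$ satisfy (E2). There is a class $F$ with
\begin{equation}\label{ent}
\log\N(F,\epsilon)\leq C\epsilon^{-1}\omega(1/\epsilon),\qquad0<\epsilon\leq1,
\end{equation}
that is contained in no RKBS of nontrivial type with bounded kernel. If $X$ has no isolated points, $F$ can be chosen so that it is contained in no RKBS of nontrivial type at all.
\end{theorem}

\noindent A space that does not contain a class might still approximate it well enough to learn it. The next theorem gives a class for which this does not happen.

\begin{theorem}\label{thm3}
There is a class $F_*$, having complexity $s$ for every $s>1$, with the following property. Let $p>1$, and let $B_1$ be any RKBS on $X$ of nontrivial type.
\begin{enumerate}
\item[(a)] For every $m\geq m_0$ there is $\rho\in\mathcal P(F_*)$ such that, with confidence $1-e^{-\sqrt m}$,
\begin{equation}\label{low}
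\|u-f_\rho\|_\rho\geq(\log m)^{-17}\qquad\text{for all }u\in\Pi_z.
\end{equation}
The number $m_0$ depends only on $p$ and on a type exponent and constant of $B_1^*$.
\item[(b)] There is a single $\rho\in\mathcal P(F_*)$ for which \eqref{low} holds with confidence $1-e^{-\sqrt m}$ for infinitely many $m$.
\end{enumerate}
In both parts $\rho_X$ is discrete, and $y-f_\rho(x)$ is independent of $x$ and uniform on $\{\pm\frac12\}$. In particular, $f_\rho$ minimizes the risk for the $p$-th power loss.
\end{theorem}

\noindent Together these results determine which exponents uniformly convex spaces can guarantee. We say that an estimator $\hat u_m$ \emph{attains the exponent $\gamma$ on $F$} if
\[\sup_{\rho\in\mathcal P(F)}\Prob\big\{\|\hat u_m-f_\rho\|_\rho^2>m^{-\gamma}\big\}\to0\qquad\text{as }m\to\infty.\]

\begin{cor}\label{cor}
Let $p=2$.
\begin{enumerate}
\item[(a)] Let $0<s\leq1$ and $0<\gamma<2/(2+s)$. For every class $F$ of complexity $s$ there are $q$ and a $q$-uniformly convex RKBS with bounded kernel on which \eqref{tik}, with $\lambda=m^{-\gamma}$, attains $\gamma$ on $F$. On some class of complexity $s$, no estimator attains an exponent above $2/(2+s)$.
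\item[(b)] On $F_*$, which has complexity $s$ for all $s>1$, the scheme \eqref{tik} attains no positive exponent, for any uniformly convex RKBS and any rule for choosing $\lambda$. With $B_1=B_{F_*}$, $q=2$ and $\lambda=m^{-\gamma}$, it attains each $\gamma\in(0,2/3)$.
\end{enumerate}
\end{cor}

\section{Proofs}\label{sec4}

Lemmas \ref{lfin} and \ref{lint} produce a Hilbert norm with an interpolation inequality, and Theorem \ref{thm1} follows from it. Lemmas \ref{lgirth}--\ref{lcon} construct the network and prove the two estimates needed for Theorem \ref{thm2}. Lemmas \ref{ldet}--\ref{lpath} turn one of these estimates into a lower bound for the regularization path. Lemma \ref{lrate} supplies the upper bounds in the corollary. The letters $c,C$ denote positive constants that may change from line to line.

The first lemma combines the dual description of Hilbert space factorization \cite{Pis} with the volume bound for singular values \cite{Pie}. We include the proof.

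\begin{lemma}\label{lfin}
Let $F$ be a class, let $Y\subset X$ be finite and nonempty, and put $\Gamma=\sum_{n=1}^{|Y|}e_n$. There is a Hilbert seminorm $|\cdot|_Y$ on $B_F$ with
\[\max_{x\in Y}|f(x)|\leq|f|_Y\leq5\Gamma\|f\|_F.\]
\end{lemma}
\begin{proof}
Let $F_Y\subset\R^Y$ be the set of restrictions. Let $S$ range over the nonnegative diagonal matrices of trace one, and let $\Sigma$ range over the convex hull of $\{ff^\top:f\in F_Y\}$. For positive definite $G$ put
\[\Psi(G,S,\Sigma)=\tr(G\Sigma)+\tr(G^{-1}S).\]

Fix $S,\Sigma$, and let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of $S^{1/2}\Sigma^{1/2}$. Comparing support functions shows that $\Sigma^{1/2}$ maps the Euclidean unit ball into $F_Y$. Also $\|S^{1/2}f\|_2\leq\|f\|_\infty$. Hence the ellipsoid with semiaxes $\sigma_i$ is covered by $2^n$ Euclidean balls of any radius larger than $e_n$. Projecting onto its first $n$ axes and comparing volumes gives $\sigma_n\leq2e_n$.

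If $S$ and $\Sigma$ are invertible, the choice $G=\Sigma^{-1/2}(\Sigma^{1/2}S\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$ gives $\Psi=2\sum\sigma_n$. In general, add $\epsilon I$ to both matrices, which increases $\Psi$, and let $\epsilon\to0$. Thus $\inf_G\Psi\leq2\sum\sigma_n\leq4\Gamma$.

The function $\Psi$ is continuous, convex in $G$, and linear in $(S,\Sigma)$, which ranges over a compact convex set. Since $\Gamma>0$, the minimax theorem gives one $G$ with $\Psi\leq5\Gamma$ for all $S,\Sigma$. Then $f^\top Gf\leq5\Gamma$ on $F_Y$, and $(G^{-1})_{xx}\leq5\Gamma$ for $x\in Y$. As $f(x)^2\leq(G^{-1})_{xx}\,f^\top Gf$, we may take $|f|_Y^2=5\Gamma f^\top Gf$.
\end{proof}

\begin{lemma}\label{lint}
Assume (E1) and put $\tau=1/(a+3)$. There is a Hilbert norm $|\cdot|$ on $B_F$ such that
\begin{equation}\label{interp}
|f|\leq C\|f\|_F,\qquad\|f\|_\infty\leq5\,|f|^\tau\|f\|_F^{1-\tau}.
\end{equation}
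\end{lemma}
\begin{proof}
For $j\geq0$ take a minimal cover of $F$ by balls of radius $2^{-j}$. For each centre choose a point at which its modulus is largest, and let $Y_j$ be the set of these points. Then
\[\log|Y_j|\leq c\,2^j(1+j)^a,\qquad\|f\|_\infty\leq\max_{x\in Y_j}|f(x)|+2^{1-j}\|f\|_F.\]
Condition (E1) gives $e_n\leq Cn^{-1}\log^a(en)$, and so $\sum_{n\leq N}e_n\leq C\log^{a+1}(eN)$. By Lemma \ref{lfin},
\[|f|_{Y_j}\leq C\big(2^j(1+j)^a\big)^{a+1}\|f\|_F.\]
Therefore $|f|^2:=\sum_{j\geq0}4^{-(a+2)j}|f|_{Y_j}^2\leq C\|f\|_F^2$, and
\[\|f\|_\infty\leq2^{(a+2)j}|f|+2^{1-j}\|f\|_F\qquad(j\geq0).\]
In particular $|\cdot|$ is a norm. Let $\|f\|_F=1$. If $|f|\geq1$, the second inequality in \eqref{interp} is trivial. Otherwise it follows on choosing $j$ with $2^{-j-1}<|f|^\tau\leq2^{-j}$.
\end{proof}

Real interpolation with a uniformly convex space gives a uniformly convex space \cite{Bea}. We use an explicit form of this fact.

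\begin{proof}[\textbf{Proof of theorem} \ref{thm1}]
Put $\theta=2/q$, so that $\theta<\tau$. Consider maps $g:(0,\infty)\to B_F$ that are step functions on each compact interval. For $f\in B_F$ define
\[\alpha(g)=\sup_{t>0}t^\theta\|g(t)\|_F,\qquad\beta(f,g)^2=\int_0^\infty t^{2\theta-2}|f-g(t)|^2\,\frac{dt}t,\]
and let $[f]=\inf_g\max\{\alpha(g),\beta(f,g)\}$. This is a seminorm, and the choice $g=f\mathbf 1_{(0,1]}$ gives $[f]\leq C\|f\|_F$. Replacing $g(t)$ by $g(rt)$ multiplies $\alpha$ by $r^{-\theta}$ and $\beta$ by $r^{1-\theta}$. Hence $[f]\leq\alpha(g)^{1-\theta}\beta(f,g)^\theta$ whenever both factors are finite.

Suppose that $[f],[f']<1$, as witnessed by $g,g'$. Put $f_\pm=(f\pm f')/2$ and $g_\pm=(g\pm g')/2$. Then $\alpha(g_\pm)\leq1$, and the parallelogram law gives $\beta(f_+,g_+)^2+\beta(f_-,g_-)^2\leq1$. Since $\theta q=2$,
\begin{equation}\label{clark}
\Big[\frac{f+f'}2\Big]^q+\Big[\frac{f-f'}2\Big]^q\leq1.
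\end{equation}

Again let $[f]<1$, as witnessed by $g$. For each $j\geq0$, some value $g_j$ of $g$ on $[2^{-j-1},2^{-j}]$ satisfies
\[\|g_j\|_F\leq2^{\theta(j+1)},\qquad|f-g_j|\leq2\cdot2^{-(1-\theta)j}.\]
By \eqref{interp}, $\|g_{j+1}-g_j\|_\infty\leq C2^{-(\tau-\theta)j}$ and $\|f-g_j\|_\infty\to0$. Summing the increments gives
\begin{equation}\label{incl}
f\in2^{\theta(j+1)}F+C2^{-(\tau-\theta)j}U_\infty\qquad(j\geq0),
\end{equation}
with $C$ independent of $f$. The case $j=0$ shows that $\|f\|_\infty\leq C[f]$.

The inclusion of $B_F$ in $C(X)$ therefore extends to the completion of $(B_F,[\cdot])$. Let $B_1$ be the range of this extension, with the quotient norm. Inequality \eqref{clark} passes to completions and quotients, so $B_1$ is $q$-uniformly convex. The sets in \eqref{incl} are closed in $C(X)$, so they contain the unit ball $U$ of $B_1$. It follows that
\[\N\big(U,C2^{-(\tau-\theta)j}\big)\leq\N(F,2^{-\tau j})\qquad(j\geq0).\]
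Thus $U$ is totally bounded. If $F$ has complexity $s$, then $U$ has complexity $s\tau/(\tau-\theta)=sq/(q-2a-6)$. By reflexivity $U$ is weakly compact, hence closed in $C(X)$, hence compact. Multiplying the norm by a constant, we obtain $F\subset U$.
\end{proof}

We turn to the counterexample. Fix $h=2^r\geq32$ and an integer $1\leq k\leq h$. The next lemma is Margulis's construction of graphs of large girth \cite{Mar}.

\begin{lemma}\label{lgirth}
There are a finite group $G$ with $\log|G|\leq Ch^3$ and elements $\sigma_w\in G$, $w\in\mathbb F_2^r$, such that no nonempty reduced word of length at most $9h^2$ in the $\sigma_w^{\pm1}$ is the identity.
\end{lemma}
\begin{proof}
The matrices $g_1=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group. Hence so do the $h$ matrices $g_1^ig_2g_1^{-i}$, $0\leq i<h$. These matrices and their inverses have absolute row sums at most $12h^2$. A nonempty reduced word of length at most $9h^2$ is thus a matrix other than $I$ whose entries are bounded in modulus by $L=(12h^2)^{9h^2}$. It remains different from $I$ modulo $L+2$. Take $G=SL_2(\mathbb Z/(L+2)\mathbb Z)$.
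\end{proof}

\noindent\textbf{Notation:} Form a directed graph on $\{0,\dots,k+1\}\times G$. For $0\leq j\leq k$, $v\in G$ and $w\in\mathbb F_2^r$, it has an edge $e$ from $(j,v)$ to $(j+1,v\sigma_w)$. This edge has \emph{level} $j$ and \emph{label} $w(e)=w$. Every vertex $(j,v)$ with $1\leq j\leq k$ has exactly one incoming and one outgoing edge with each label. Distances and cycles refer to the underlying undirected graph. A cycle spells a reduced word equal to the identity, so the girth exceeds $9h^2$.

Edges of level $0$ are called \emph{rows}, and $X_h$ denotes the set of edges of level $k$. To each edge $e$ we attach a function $\phi_e$ on $X_h$. If $e$ has level $k$, then $\phi_e$ is the indicator of $\{e\}$. Otherwise
\begin{equation}\label{rec}
\phi_e=\sum_{e'}(-1)^{w(e)\cdot w(e')}\phi_{e'},
\end{equation}
where $e'$ runs over the $h$ edges that leave the head of $e$.

By the girth bound there is at most one directed path that starts with $e$ and ends with a given $x\in X_h$. So $\phi_e(x)=\pm1$ if there is such a path, and $\phi_e(x)=0$ otherwise. The function of each row has $h^k$ points in its support, and each point lies in the supports of $h^k$ rows. Let $F_h\subset\R^{X_h}$ be the convex hull of the functions $\pm\phi_e$, where $e$ is a row.

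The following proof uses ball growing \cite{Awe}, and the splitting of a path in a rooted tree at its point nearest the root, as in \cite{BP}.

\begin{lemma}\label{lent}
With an absolute constant $C$,
\[\log\N(F_h,\epsilon)\leq\begin{cases}Ch^7/\epsilon&\text{if }\epsilon\geq2^{-h/2},\\ Ch^{k+3}/\epsilon&\text{for all }\epsilon>0.\end{cases}\]
\end{lemma}
\begin{proof}
There are $(k+1)h|G|$ edges. Hence there are at most $\exp(Ch^3n)$ sums of at most $n$ functions $\pm\phi_e$.

Write $f\in F_h$ as $\sum c_e\phi_e$, where the sum is over rows and $\sum|c_e|\leq1$. Call $|c_e|$ the mass of $e$. Rounding every $c_e$ towards zero to a multiple of $\delta$ changes $f$ by at most $h^k\delta$. The result is $\delta$ times a sum of at most $1/\delta$ functions $\pm\phi_e$. This proves the second bound.

For the first bound put $\delta=\epsilon/(3h^2)$. Then $\delta\geq2^{-h}$, because $h\geq32$.

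\emph{Step 1: clustering.} We process the rows in rounds. In the first round all rows are active. Suppose that, for some $x\in X_h$, the active rows whose support contains $x$ have total mass greater than $\delta$. Let $o$ be the head of $x$. Let $M_i$ be the mass of the active rows whose tails are within distance $R_i=(2i+1)(k+1)$ of $o$. Since $M_0>2^{-h}$ and $M_h\leq1$, there is $i<h$ with $M_{i+1}\leq2M_i$. The active rows within distance $R_i$ form a \emph{cluster} with centre $o$. The other active rows within distance $R_{i+1}$ are \emph{postponed}. Both groups become inactive, and we repeat.

The round ends when no such $x$ exists. The rows that are still active contribute at most $\delta$ to $f$ at each point, and we discard them. The postponed rows are the active rows of the next round.

Rows in different clusters of one round have tails at distance greater than $2(k+1)$, so their supports are disjoint. The postponed mass in a round is at most the clustered mass, and hence at most half the mass with which the round began. After $h$ rounds the remaining mass is at most $2^{-h}\leq\delta$, and we discard it.

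\emph{Step 2: rewriting a cluster.} Consider all edges on directed paths that start with a row of a cluster with centre $o$. They lie in the ball about $o$ of radius $2h(k+1)\leq4h^2$. By the girth bound this ball is a tree. Call such an edge \emph{terminal} if it points away from $o$ or has level $k$.

At most one edge leaving a vertex of the tree points towards $o$. So when \eqref{rec} is applied to a non-terminal edge, at most one of the resulting edges is non-terminal. By iteration, the function of each row in the cluster is a signed sum of at most $kh\leq h^2$ functions of terminal edges. The contribution of the cluster to $f$ is therefore a sum $\sum b_e\phi_e$ over terminal edges, where $\sum|b_e|$ is at most $h^2$ times the mass of the cluster.

Distinct terminal edges of the same level $j$ have disjoint supports. This is clear for $j=k$. Let $j<k$. A directed path in the tree whose first edge points away from $o$ keeps moving away from $o$. If it ends with $x$, it consists of the last $k+1-j$ edges of the geodesic from $o$ to the head of $x$. So its first edge is determined by $x$ and $j$.

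\emph{Step 3: rounding.} Round each $b_e$ towards zero to a multiple of $\delta$. By Step 2 the error for one cluster is at most $(k+1)\delta$ at each point. It vanishes outside the supports of the rows of that cluster. By Step 1 the same bound holds for all clusters of a round together. The total error, including discarded rows, is at most
\[\big(h(k+2)+1\big)\delta\leq3h^2\delta=\epsilon.\]
The approximation is $\delta$ times a sum of at most $h^2/\delta$ functions $\pm\phi_e$. Hence $\log\N(F_h,\epsilon)\leq Ch^5/\delta=3Ch^7/\epsilon$.
\end{proof}

For a map $\psi$ from $X_h$ to a Banach space and an edge $e$ of level $j$, put
\[\T\psi(e)=h^{j-k}\sum_{x\in X_h}\phi_e(x)\psi(x).\]

\begin{lemma}\label{lcon}
Given $t\in(1,2]$ and $T\geq1$, there are $\kappa\in(0,1)$ and $h_0$ with the following property. If $h\geq h_0$ and $\psi$ takes values in a space of type $t$ with constant $T$, then
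\[\avg_{\mathrm{rows}\ e}\|\T\psi(e)\|\leq h^{-\kappa k}\max_{x\in X_h}\|\psi(x)\|.\]
In particular this holds for real-valued $\psi$.
\end{lemma}
\begin{proof}
The Walsh transform of a map $\varphi$ on $\mathbb F_2^r$ is $\hat\varphi(w)=\avg_{w'}(-1)^{w\cdot w'}\varphi(w')$. Shifting $w'$ by each unit vector $\mathbf e_i$ and averaging over $i$ gives
\[\hat\varphi(w)=\avg_{w'}\,(-1)^{w\cdot w'}\,\frac1r\sum_{i=1}^r(-1)^{w_i}\varphi(w'+\mathbf e_i).\]
Jensen's inequality and the type inequality now give $\avg\|\hat\varphi\|^t\leq T^tr^{1-t}\avg\|\varphi\|^t$. So the transform has norm at most $\min\{1,Tr^{1/t-1}\}$ on vector-valued $L^t$.

Choose $r_0$ with $Tr_0^{1/t-1}\leq1/2$. The transform is the composition of the transforms in disjoint blocks of coordinates. For $r\geq r_0$ its norm is therefore at most $2^{-\lfloor r/r_0\rfloor}\leq h^{-\kappa}$, where $\kappa=1/(2r_0)$.

Fix a vertex $(j,v)$ with $1\leq j\leq k$. By \eqref{rec}, the values of $\T\psi$ on its incoming edges are the Walsh transform of the values on its outgoing edges. Averaging over $v$ shows that the $L^t$ mean of $\|\T\psi\|$ on level $j-1$ is at most $h^{-\kappa}$ times that on level $j$. On level $k$ we have $\T\psi=\psi$, and the lemma follows.
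\end{proof}

\begin{proof}[\textbf{Proof of theorem} \ref{thm2}]
For powers of two $h\geq32$ put
\[k(h)=\min\Big\{h,\Big\lfloor\frac{\log\omega(2^{h/2})}{\log h}\Big\rfloor\Big\},\]
and use only those $h$ with $k(h)\geq1$. If $2^{h/4}<t\leq2^{h/2}$, then $\omega(t)\leq\omega(2^{h/2})$ and $\log t$ is comparable to $h$. So (E2) implies that $k(h)$ is unbounded. Build $F_h$ with $k=k(h)$. For $\epsilon<2^{-h/2}$ we have $h^k\leq\omega(1/\epsilon)$. Lemma \ref{lent} therefore gives
\[\log\N(F_h,\epsilon)\leq Ch^7\epsilon^{-1}\omega(1/\epsilon)\qquad(0<\epsilon\leq1).\]

Since $X$ is infinite, it contains infinitely many disjoint nonempty open sets. Identify the elements $x$ of all the sets $X_h$ with points of $X$ lying in distinct such open sets. Choose continuous functions $0\leq\chi_x\leq1$ that vanish outside these sets and satisfy $\chi_x(x)=1$. Identify $f\in\R^{X_h}$ with $\sum_xf(x)\chi_x$. This preserves the uniform norm. Define the class
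\begin{equation}\label{class}
F=\Big\{\sum_hh^{-8}f_h:\ f_h\in F_h\Big\}.
\end{equation}
The summands have disjoint supports. Hence
\[\log\N(F,\epsilon)\leq\sum_{h:\,h^8\epsilon\leq1}\log\N(F_h,h^8\epsilon)\leq C\epsilon^{-1}\omega(1/\epsilon)\sum_hh^{-1}.\]
The last sum runs over powers of two, so \eqref{ent} holds.

Suppose that $F\subset B_1$, where $B_1$ has nontrivial type and $\|\delta_x\|\leq K$ for all $x$. By the closed graph theorem the inclusion $B_F\to B_1$ has finite norm $R$. Apply Lemma \ref{lcon} in $B_1^*$ with $\psi(x)=\delta_x$. Every row $e$ satisfies
\[h^{-8}=\langle h^{-8}\phi_e,\T\psi(e)\rangle\leq R\|\T\psi(e)\|.\]
Averaging gives $h^{-8}\leq RKh^{-\kappa k(h)}$ for all $h\geq h_0$ in use. This is impossible, as $k(h)$ is unbounded.

Finally, suppose that $X$ has no isolated points. Let $O_1,O_2,\dots$ be a base of nonempty open sets. Build a copy $F^{(l)}$ of \eqref{class} inside $O_l$, and put $F'=\sum_l4^{-l}F^{(l)}$. Then $\log\N(F',\epsilon)\leq\sum_l\log\N(F^{(l)},2^l\epsilon)$, so $F'$ satisfies \eqref{ent}. Suppose that $F'$ lies in an RKBS of nontrivial type, and let $B_2$ be its closed span there. The finite function $x\mapsto\|\delta_x\|_{B_2^*}$ is a supremum of continuous functions. By Baire's theorem it is bounded on some $O_l$. The preceding argument uses only evaluations in $O_l$ when applied to $F^{(l)}\subset B_2$, and gives a contradiction.
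\end{proof}

For Theorem \ref{thm3} we must treat arbitrarily small $\lambda$, so no bound on the norm of the estimator is available. We show that an accurate estimator must have a large norm on a scale determined by the space, and that a point of the path with so large a norm fits the noise. The scale comes from the classical device of maximizing a determinant.

\begin{lemma}\label{ldet}
Let $B_1$ be an RKBS, let $Y\subset X$ be finite, and let $2\leq n\leq|Y|$. There are sets $P,Q\subset Y$ with $1\leq|P|\leq n=|Q|$, functions $\ell_{x'}:Y\to[-1,1]$ for $x'\in P$, and a number $\zeta\geq0$, such that:
\begin{enumerate}
\item[(i)] $\psi(x):=\delta_x-\sum_{x'\in P}\ell_{x'}(x)\delta_{x'}$ has norm at most $\zeta$ in $B_1^*$ for every $x\in Y$;
\item[(ii)] if $\zeta>0$, then for each $x\in Q$ there is $v_x\in B_1$ with $\|v_x\|\leq2n/\zeta$, $v_x(x)=1$, and $v_x=0$ on $Q\setminus\{x\}$.
\end{enumerate}
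\end{lemma}
\begin{proof}
Let $V$ be the space of restrictions to $Y$, with the quotient norm. If $V=\{0\}$, take $\zeta=0$, $\ell_{x'}=0$ and any $P,Q$. Otherwise let $\Delta_d$ be the maximum of $|\det(u_i(x_j))_{i,j\leq d}|$ over points $x_j\in Y$ and $u_i$ in the unit ball of $V$. Put $d=\min\{n-1,\dim V\}$, so that $\Delta_d>0$, and let $\zeta=\Delta_{d+1}/\Delta_d$.

Let $u_1,\dots,u_d$ and the set $P$ attain $\Delta_d$. Define $\ell_{x'}(x)$ by the equations $u_i(x)=\sum_{x'\in P}\ell_{x'}(x)u_i(x')$, $i\leq d$. Cramer's rule gives $|\ell_{x'}(x)|\leq1$. Adjoining a function $u$ of norm at most one and a point $x$ produces a determinant of modulus $\Delta_d|\langle u,\psi(x)\rangle|$. This proves (i).

If $\zeta=0$, take any $Q$. If $\zeta>0$, then $d+1=n$, and we let $Q$ be the set of points in a configuration that attains $\Delta_n$. The inverse of the corresponding matrix has entries of modulus at most $\Delta_{n-1}/\Delta_n=1/\zeta$. This gives functions with the required values and with norm at most $n/\zeta$ in $V$. Lifting them to $B_1$ proves (ii).
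\end{proof}

\begin{lemma}\label{lstat}
Let $0\neq u\in\Pi_z$ and $W_i=|y_i-u(x_i)|^{p-1}\sgn(y_i-u(x_i))$. Then
\[\Big|\sum_{i=1}^mW_iv(x_i)\Big|\leq\frac{m\|v\|}{\|u\|}\qquad\text{for all }v\in B_1.\]
\end{lemma}
\begin{proof}
The derivative of $\E_z$ at $u$ is $D=-\frac pm\sum W_i\delta_{x_i}$. If $\|v\|\leq\|u\|$, minimality over the ball gives $\langle v-u,D\rangle\geq0$. Convexity gives $-\langle u,D\rangle\leq\E_z(0)-\E_z(u)\leq1$. Hence $-\langle v,D\rangle\leq1$ for all such $v$, that is, $\|D\|\leq1/\|u\|$.
\end{proof}

\noindent\textbf{Notation:} Let $F_*$ be the class \eqref{class} for $\omega(t)=\exp\sqrt{\log t}$. By \eqref{ent} it has complexity $s$ for every $s>1$. For this $\omega$ we have $k(h)\log h\geq\sqrt h/2$ when $h$ is large.

Fix $p$ and $B_1$ as in Theorem \ref{thm3}, and take $\kappa$ from Lemma \ref{lcon} for $B_1^*$. Below, $m$ is large in terms of $p,t,T$ only. Let $h=h(m)$ be the least power of two with $\sqrt h\geq(10/\kappa)\log m$. Put $k=k(h)$ and $\eta=h^{-8}$. Then
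\begin{equation}\label{par}
h^{-\kappa k}\leq m^{-5},\qquad\eta\geq c(\log m)^{-16},\qquad|X_h|\geq h^k\geq m.
\end{equation}

Given $\pi\in[1/\log m,1]$, apply Lemma \ref{ldet} with $Y=X_h$ and $n=\lceil\pi m\rceil$. By Lemma \ref{lcon} and Markov's inequality, there is a row $e$ with
\begin{equation}\label{row}
\|\T\psi(e)\|\leq3\zeta m^{-5},\qquad\sum_{x'\in P}|\T\ell_{x'}(e)|\leq3m^{-4}.
\end{equation}
Let $S$ be the support of $\phi_e$ in $X_h$. Let $\mu_P,\mu_Q,\mu_S$ be the uniform distributions on $P,Q,S$, and put
\[\mu=\tfrac{398}{400}\mu_Q+\tfrac1{400}\mu_P+\tfrac1{400}\mu_S.\]

\begin{lemma}\label{lpath}
Let $\rho_X=\pi\mu+\nu_1+\nu_2$, where $\nu_1,\nu_2$ are nonnegative discrete measures, $\nu_1$ is carried by at most $\pi m/400$ points, and $\nu_2$ has mass at most $\pi/400$. Let $f\in F_*$ equal $\eta\phi_e$ on $X_h$. Let $y=f(x)+\xi$, where $\xi$ is independent of $x$ and uniform on $\{\pm\frac12\}$. Then, with confidence $1-e^{-\sqrt m}$, every $u\in\Pi_z$ satisfies $\|u-f\|_\rho\geq(\log m)^{-17}$.
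\end{lemma}
\begin{proof}
Call $u\in B_1$ \emph{accurate} if $\|u-f\|_{L^2(\mu)}\leq\eta/40$. If $u$ is not accurate, then $\|u-f\|_\rho\geq\sqrt\pi\,\eta/40\geq(\log m)^{-17}$ by \eqref{par}. So it suffices to bound the probability that $\Pi_z$ contains an accurate element.

\emph{Step 1: accurate functions have large norm.} If $u$ is accurate, then $u-f$ has norm at most $\eta/2$ in both $L^2(\mu_S)$ and $L^2(\mu_P)$. The first bound gives $\T u(e)=\int\phi_eu\,d\mu_S\geq\eta/2$. The second gives $|u|\leq2\eta\sqrt m$ on $P$. By the definition of $\psi$ and \eqref{row},
\[\frac\eta2\leq\sum_{x'\in P}u(x')\T\ell_{x'}(e)+\langle u,\T\psi(e)\rangle\leq6\eta m^{-7/2}+3\zeta m^{-5}\|u\|.\]
For large $m$ this implies
\begin{equation}\label{big}
\zeta\|u\|\geq\eta m^5/12\geq m^4.
\end{equation}
If $\zeta=0$, there is no accurate function and we are done. Assume that $\zeta>0$.

\emph{Step 2: the design.} Generate each $x_i$ by first choosing a component of the mixture $\rho_X$. Mark the index $i$ if the component is $\mu_Q$. This happens with probability $\pi'=0.995\pi$. Let $I$ be the set of marked indices whose point is not shared by another marked index. Let $O$ be the set of points with unmarked indices. Since $\pi'/n\leq1/m$,
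\[\mathbb E|I|=m\pi'(1-\pi'/n)^{m-1}\geq0.36\,\pi m.\]
Moreover, $|O|$ is at most $\pi m/400$ plus a binomial variable of mean at most $3\pi m/400$. Changing one observation changes $|I|$ by at most two. The bounded differences inequality shows that, with probability at least $1-2e^{-c\pi^2m}$,
\begin{equation}\label{des}
|I|\geq\pi m/4,\qquad|O|\leq\pi m/80\leq|I|/20.
\end{equation}
Condition on points and marks that satisfy \eqref{des}. The noise variables $\xi_i$ are still independent and uniform.

\emph{Step 3: a constraint on the residuals.} For $b\in\R^I$ put $v_b=\sum_{i\in I}b_iv_{x_i}$. Lemma \ref{ldet} gives $\|v_b\|\leq2m^{3/2}\|b\|_2/\zeta$. Let
\[L=\{b\in\R^I:\ v_b=0\text{ on }O\}.\]
This subspace does not depend on the noise, and $\dim L^\perp\leq|I|/20$. For $b\in L$ we have $v_b(x_i)=b_i$ if $i\in I$, and $v_b(x_i)=0$ otherwise.

Let $u\in\Pi_z$ be accurate. By Lemma \ref{lstat} and \eqref{big},
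\[\Big|\sum_{i\in I}W_ib_i\Big|\leq2m^{-3/2}\|b\|_2\leq\|b\|_2/m\qquad(b\in L).\]
Hence there is $d\in L^\perp$ with $|W_i-d_i|\leq1/m$ for all $i\in I$.

\emph{Step 4: counting.} By accuracy, the number of points of $Q$ at which $|u-f|>1/4$ is at most $n\eta^2\leq|I|/20$. Let $i\in I$ be an index whose point is not one of these. Then $W_i$ has the sign of $\xi_i$, and $|W_i|\geq4^{1-p}>1/m$. So $d_i$ also has the sign of $\xi_i$. It follows that $\{i\in I:\xi_i>0\}$ differs in at most $|I|/20$ elements from a set of the form $\{i:d_i>0\}$ with $d\in L^\perp$.

The sets of this form have VC dimension at most $\dim L^\perp$. By the Sauer--Shelah lemma their number is at most
\[\sum_{j\leq|I|/20}\binom{|I|}j\leq2^{0.3|I|}.\]
The same sum bounds the number of ways to change at most $|I|/20$ elements. The conditional probability that $\Pi_z$ contains an accurate element is therefore at most $2^{-0.4|I|}$. Altogether the failure probability is at most $2e^{-c\pi^2m}+2^{-\pi m/10}$, which is less than $e^{-\sqrt m}$ for large $m$.
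\end{proof}

\begin{proof}[\textbf{Proof of theorem} \ref{thm3}]
Part (a) is Lemma \ref{lpath} with $\pi=1$, $\nu_1=\nu_2=0$ and $f=\eta\phi_e$.

For part (b) put $\pi_j=400\cdot401^{-j}$, $j\geq1$. Then $\sum_j\pi_j=1$ and $\sum_{l>j}\pi_l=\pi_j/400$. We choose large integers $m_1<m_2<\cdots$ inductively. Write $\mu^{(j)}$, $e^{(j)}$ and $\eta_j$ for the objects attached to $(m_j,\pi_j)$. Take $m_j$ so large that $\pi_j\geq1/\log m_j$, that $h(m_j)>h(m_l)$ for all $l<j$, and that the measures $\mu^{(l)}$ with $l<j$ are together carried by at most $\pi_jm_j/400$ points. Set
\[\rho_X=\sum_j\pi_j\mu^{(j)},\qquad f_\rho=\sum_j\eta_j\phi_{e^{(j)}}.\]
The numbers $h(m_j)$ are distinct, so $f_\rho\in F_*$. Lemma \ref{lpath} applies at each $m_j$, with $\nu_1=\sum_{l<j}\pi_l\mu^{(l)}$ and $\nu_2=\sum_{l>j}\pi_l\mu^{(l)}$.
\end{proof}

The corollary needs one more estimate, which is a standard consequence of chaining. We use the following inequality \cite[Lemma 3.4.2]{VW}. Let $\mathcal G$ be a family of functions bounded by $M$, with $L^2(\rho)$ norms less than $\delta$. Let $J=\int_0^\delta(1+\log\N_{[\,]}(\epsilon))^{1/2}d\epsilon$, where $\N_{[\,]}$ is the bracketing number of $\mathcal G$ in $L^2(\rho)$. Then
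\begin{equation}\label{max}
\mathbb E\sup_{g\in\mathcal G}\Big|\frac1m\sum_{i=1}^mg(x_i,y_i)-\int g\,d\rho\Big|\leq C\Big(\frac J{\sqrt m}+\frac{MJ^2}{\delta^2m}\Big).
\end{equation}

\begin{lemma}\label{lrate}
Let $B_1\subset C(X)$ be an RKBS whose unit ball contains $F$, is compact in $C(X)$, and has complexity $\sigma\in(0,2)$. Let $p=2$, $q\geq2$ and $0<\gamma<2/(2+\sigma)$. Then \eqref{tik} with $\lambda=m^{-\gamma}$ attains $\gamma$ on $F$.
\end{lemma}
\begin{proof}
Minimizers exist because balls are compact in $C(X)$. Put $\delta^2=\lambda$ and
\[\mathcal D=\{v\in B_1:\|v\|\leq3,\ \|v\|_\rho\leq\delta\},\qquad g_v(x,y)=v(x)^2-2v(x)(y-f_\rho(x)).\]
Then $\int g_v\,d\rho=\|v\|_\rho^2$, and the empirical mean of $g_v$ is $\E_z(f_\rho+v)-\E_z(f_\rho)$. Let $\Delta$ be the supremum over $\mathcal D$ of the absolute difference between these two numbers.

On $\mathcal D$ we have $|g_v-g_{v'}|\leq C|v-v'|$ pointwise. So the functions $g_v$ are uniformly bounded, have $L^2(\rho)$ norm less than $C\delta$, and have bracketing entropy at most $C\epsilon^{-\sigma}$. By \eqref{max},
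\[\mathbb E\Delta\leq C\delta^2(\vartheta+\vartheta^2),\qquad\vartheta=m^{-1/2}\delta^{-1-\sigma/2}\to0.\]
Hence $\Delta<\delta^2/2$ with probability tending to one, uniformly in $\rho$.

On this event we compare the functional in \eqref{tik} at $f_\rho+v$ and at $f_\rho$, for $v\in\mathcal D$. If $\|v\|_\rho=\delta$, the difference is at least $\delta^2-\delta^2/q-\Delta>0$. If $\|v\|=3$, it is at least $\delta^2(2^q-1)/q-\Delta>0$. By convexity every minimizer lies in $f_\rho+\mathcal D$.
\end{proof}

\begin{proof}[\textbf{Proof of corollary} \ref{cor}]
For (a), choose $q>6$ so large that $\sigma=sq/(q-6)$ satisfies $\sigma<2$ and $\gamma<2/(2+\sigma)$. Apply Theorem \ref{thm1} with $a=0$, and then Lemma \ref{lrate}.

The lower bound in (a) is the usual hypercube argument. Take disjointly supported functions $\chi_j$ with peaks $x_j$, as in the proof of Theorem \ref{thm2}, and let $F=\{\sum a_j\chi_j:|a_j|\leq j^{-1/s}/2\}$. Then
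\[\log\N(F,\epsilon)\leq\sum_{j\leq\epsilon^{-s}}\log(j^{-1/s}/\epsilon)\leq\epsilon^{-s}/s.\]
Let $\rho_X$ be uniform on the first $n=\lceil m^{s/(2+s)}\rceil$ peaks. Let $y\in\{\pm1\}$, and let $f_\rho$ take the values $\pm cn^{-1/s}$ at these peaks. The sample distributions for two sign patterns that differ in one place have Kullback--Leibler divergence at most $Cc^2$. For small $c$, Assouad's lemma \cite[Chapter 2]{Tsy} shows that every estimator gets an expected fraction of at least $1/4$ of the signs wrong for some pattern. With probability at least $1/7$ that fraction is at least $1/8$. The squared error is then at least $c^2n^{-2/s}/8$, which is of order $m^{-2/(2+s)}$.

The first claim of (b) follows from Theorem \ref{thm3}, since uniformly convex spaces have nontrivial type. The second is Lemma \ref{lrate} with $\sigma$ close to $1$.
\end{proof}

\section{Illustration}\label{sec5}

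The first example shows that Hilbert spaces do not suffice in Theorem \ref{thm1}. On $X=[0,2\pi]$ let
\[F=\Big\{\sum_{j\geq1}a_j\cos jx:\ \sum_{j\geq1}\sqrt j\,|a_j|\leq1\Big\}.\]
For $J\geq2$, split the frequencies at $J$ and $J^2$. The high part is bounded by $1/J$. The low part lies in a space of dimension $J$, so its entropy at scale $1/J$ is $O(J\log J)$. The middle part has coefficients of total modulus at most $J^{-1/2}$. By Maurey's random sampling argument it is within $1/J$ of $J^{-1/2}$ times an average of $O(J\log J)$ functions from $\{0\}\cup\{\pm\cos jx:j\leq J^2\}$. So (E1) holds with $a=2$.

Suppose that $F$ lay in an RKHS with bounded kernel, and hence in a ball of some radius $R$. The functional $f\mapsto\frac1\pi\int_0^{2\pi}f(x)\cos jx\,dx$ on the closed span of $F$ would have norm at least $j^{-1/2}/R$. By Bessel's inequality applied to $x\mapsto\delta_x$, these norms are square summable. This is a contradiction.

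The second example shows that Theorem \ref{thm2} is a worst-case statement. The unit ball of the H\"older space $C^\alpha[0,1]$, $0<\alpha<1$, has entropy of order $\epsilon^{-1/\alpha}$. It nevertheless lies in the uniformly convex Sobolev--Slobodeckij space $W^{\beta,q}$ for $1/q<\beta<\alpha$, and this space has bounded kernel. So the threshold cannot be seen on the H\"older scale.

\section{Conclusion}

An entropy bound in the uniform norm guarantees a surrounding uniformly convex RKBS with bounded kernel up to $\epsilon^{-1}$ times powers of the logarithm, and no further. For complexity $s\leq1$, such spaces come arbitrarily close to the minimax exponent for the squared loss. For every $s>1$ there is a class on which they attain no polynomial rate. Going beyond uniform convexity, as proposed in \cite{JR}, is therefore necessary if norm regularization is to cover all problems of polynomial entropy.

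The lower bounds concern a space fixed before the distribution is chosen, and estimators on its regularization path. They do not cover spaces built from the data, or sequences of spaces whose type constants deteriorate with $m$. We also do not know whether Corollary \ref{cor}(a) can be achieved with $q=2$.

\end{document}
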